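\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_{m,L}}
\newcommand{\ls}{\lambda_*}
\newcommand{\ts}{\tau_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fixed Momentum Is the Most Stable Explicit Discretization of Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods with a fixed momentum factor approximate the same gradient flow as gradient descent, and it has been proposed that they succeed because they discretize this flow more stably. For quadratic losses the gain in stability is unlimited, and the best explicit method is given by a Chebyshev polynomial. We solve the corresponding nonlinear problem, for losses whose curvature lies between $-m$ and $L$.

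For every $N$, $m$ and $L$ we find the longest time by which an explicit method with $N$ gradient evaluations can advance the flow while guaranteeing that the loss has not increased. For convex losses it is $(N-1+\sqrt2)^2/L$. For non-convex losses it grows linearly in $N$, with slope $2/L+2/m$. The optimal method is unique. Although arbitrary memory and arbitrary schedules are allowed, it is, apart from its first and last steps, a fixed momentum method: the learning rate is $2/L$, the momentum factor is $L/(L+m)$, and the gradient is evaluated half way between the points used by Polyak and by Nesterov. We show that the barrier $2/L+2/m$ binds all deterministic algorithms which use only gradients, and that randomization breaks it. Finally we determine the exact set of fixed parameters for which Nesterov's method converges on all such losses. It converges precisely when it is stable on quadratics and respects the barrier. The same statement is false for the Heavy Ball method, and the transition between the two behaviors occurs exactly at the half way point.
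\end{abstract}

\section{Introduction}

\subsection{Background and Literature Review}

Many algorithms for minimizing a loss $\Phi:\R^d\to\R$ are discretizations of
\begin{equation}\label{eq:gf}
\frac{du}{dt}=-\nabla\Phi(u).
\end{equation}
\citet{KS} study the family
\begin{equation}\label{eq:mom}
\begin{split}
x_n&=u_n+a(u_n-u_{n-1}),\\
u_{n+1}&=u_n+\lambda(u_n-u_{n-1})-h\nabla\Phi(x_n),\qquad u_{-1}=u_0,
\end{split}
\end{equation}
with fixed learning rate $h>0$, momentum factor $\lambda\in[0,1)$ and look-ahead $a\ge0$. It contains the Heavy Ball method (HB) of \citet{Polyak}, at $a=0$, and the method (NAG) of \citet{Nesterov}, at $a=\lambda$. They prove that, for small $h$, each iteration advances \eqref{eq:gf} by the \emph{effective step}
\[
\tau=\frac{h}{1-\lambda},
\]
and they identify the leading correction as a change of potential. Finer descriptions for small $h$ are given by \citet{Ghosh} and \citet{CS}. As momentum then does what gradient descent with step $\tau$ would do, Kovachki and Stuart suggest that its value lies in remaining stable at values of $\tau$ where gradient descent fails. Their experiments support this view, as do those of \citet{Wang}. Three questions follow. How large can the effective step be made? Is momentum the best way to enlarge it? And is there any reason to keep the momentum fixed?

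For convex quadratic losses with curvature at most $L$ the answers are classical. The scheme \eqref{eq:mom} converges on all of them if and only if
\begin{equation}\label{eq:lin}
hL(1+2a)<2(1+\lambda).
\end{equation}
Thus $\tau$ may be arbitrarily large, and HB is the most stable member of the family. Among all explicit methods with $N$ gradient evaluations the longest stable step is $2N^2/L$, attained by a Chebyshev polynomial \citep[Section IV.2]{HW}. This fact underlies the stabilized Runge--Kutta methods. See \citet{Scieur} and \citet{Eftekhari} for the use of linear stability theory in optimization.

Much less is known for general losses. For HB on non-convex losses with $L$-Lipschitz gradient, the standard sufficient condition is $hL<2(1-\lambda)$ \citep{ZK,Ochs}. This says $\tau<2/L$, which is no gain at all. For NAG with $h=1/L$ and curvature in $[-m,L]$, $m\le L$, \citet{WCP} give the sufficient condition $\lambda<\sqrt{L/(L+m)}$, allowing also a proximal term. In the other direction, HB can cycle on strongly convex losses even when \eqref{eq:lin} holds \citep{LRP,GTD}. In numerical analysis, decay of the energy has been established for classes of implicit and implicit-explicit schemes \citep{HS,HL,Quan}, and contractivity on convex gradient systems is studied by \citet{SZ}. Barriers valid for whole classes of methods go back to \citet{Dahlquist} and, for explicit methods, to \citet{JN}; these concern linear test equations. We know of no earlier nonlinear counterpart of the Chebyshev theorem for gradient systems.

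Our analysis uses the interpolation conditions and duality of performance estimation \citep{DT,THG,DS,RGP}. These reduce the analysis of a \emph{given} method to a convex problem. Optimizing over methods is not a convex problem. It has been solved exactly in some convex settings \citep{KF,Drori}, and numerically, for moderate $N$, in some non-convex ones \citep{DVR}. We solve it for our problem by viewing the dual variables as a flow on a network.

\subsection{Our Contribution}

We consider losses with curvature between $-m$ and $L$, in arbitrary dimension.

\begin{itemize}
\item We find, in closed form and for all $N$, $m$ and $L$, the longest step of an explicit $N$-stage method which never increases the loss. We prove that only one method attains it. Apart from its first and last steps this method is \eqref{eq:mom} with
\[
h=\frac2L,\qquad \lambda=\frac{L}{L+m},\qquad a=\frac\lambda2 .
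\]

\item We show that no deterministic algorithm which uses only gradients, adaptive or not, can safely exceed the effective step $2/L+2/m$ per evaluation. Drawing $a$ at random in \eqref{eq:mom} removes this barrier.

\item For every $a\ge\lambda/2$, and so for NAG, we show that \eqref{eq:mom} converges on the whole class if and only if \eqref{eq:lin} holds and $\tau<2/L+2/m$. For every $a<\lambda/2$ these conditions can be insufficient. For HB and $m\le L$ the largest safe effective step tends to $8/(L+m)$ as $\lambda\to1$.
\end{itemize}

The stability which momentum can buy is therefore a factor of exactly $1+L/m$ over gradient descent. It is limited by negative curvature, which the linear theory does not see. A momentum factor that is fixed, and independent of the length of the run, is what the optimization over all methods selects.

These are worst case statements, and a particular loss may tolerate larger steps. Algorithms that use function values, such as line searches, are not covered. For $a<\lambda/2$ we bound the region of convergence from both sides but do not find it exactly.

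Sections \ref{sec:opt}, \ref{sec:bar} and \ref{sec:reg} treat the three items above in turn, and section \ref{sec:con} concludes. The proofs are collected in the appendices.

\subsection{Notation}

The Euclidean norm and inner product are $|\cdot|$ and $\ip{\cdot}{\cdot}$. Fix $L>0$ and $m\ge0$. The class $\F$ consists of the functions, in any dimension $d$, which satisfy the following.

\begin{assumption}
$\Phi\in C^1(\R^d;\R)$, and both $\Phi+\frac m2|\cdot|^2$ and $\frac L2|\cdot|^2-\Phi$ are convex.
\end{assumption}

For $\Phi\in C^2$ this means $-mI\preceq D^2\Phi\preceq LI$. The case $m=0$ gives the smooth convex functions, and $m=L$ gives all functions with $L$-Lipschitz gradient. We set
\[
\ls=\frac{L}{L+m},\qquad q=\sqrt{1+\ls},\qquad \mu=\frac{mL}{L+m},\qquad \ts=\frac2\mu=\frac2L+\frac2m ,
\]
with $\ts=\infty$ if $m=0$.

\section{The Most Stable Explicit Method}\label{sec:opt}

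Subsection \ref{ssec:main} states the principal theorem, which is proved in Appendix B. The remaining subsections relate it to \eqref{eq:mom}, explain the proof and give numerical values.

\subsection{Main Result}\label{ssec:main}

\begin{definition}
An \emph{explicit $N$-stage method} is an array of real numbers $(H_{nk})_{0\le k<n\le N}$. It maps $x_0$ to $x_N$ through
\begin{equation}\label{eq:H}
x_n=x_0-\sum_{k<n}H_{nk}\nabla\Phi(x_k),\qquad n=1,\dots,N .
\end{equation}
Its \emph{step} is $T=\sum_kH_{Nk}$. It is \emph{energy stable} on $\F$ if $\Phi(x_N)\le\Phi(x_0)$ for every $\Phi\in\F$ and every $x_0$.
\end{definition}

The step is the time for which $x_N$ is a consistent approximation of \eqref{eq:gf}. The definition covers all explicit Runge--Kutta methods. It also covers $N$ iterations of \eqref{eq:mom} under any schedule $(h_n,\lambda_n,a_n)$, and methods with longer memory. The coefficients may depend on $N$, $m$ and $L$ and have either sign. Nothing is required of the intermediate points.

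Given $\rho\in(0,1]$ and writing $g_n=\nabla\Phi(x_n)$, consider the method
\begin{equation}\label{eq:best}
\begin{aligned}
r_0&=-\tfrac\rho L\,g_0,\\
x_n&=x_{n-1}-\tfrac1L\,g_{n-1}+q\,r_{n-1},\qquad r_n=\ls r_{n-1}-\tfrac qL\,g_n,\qquad 1\le n<N,\\
x_N&=x_{N-1}-\tfrac1L\,g_{N-1}+r_{N-1}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:opt}
Let $N\ge1$. The largest step of an explicit $N$-stage method which is energy stable on $\F$ is
\begin{equation}\label{eq:TN}
T_N=\begin{cases}
\dfrac{(N-1+\sqrt2)^2}{L},& m=0,\\[3mm]
\dfrac2L+(N-1)\ts-\dfrac1L\Bigl(\dfrac{q}{1-\ls}-1\Bigr)^2\bigl(1-\ls^{N-1}\bigr),& m>0 .
\end{cases}
\end{equation}
The only energy stable method with this step is \eqref{eq:best} with $\rho=1$. More generally, for each $\rho\in(0,1]$, \eqref{eq:best} is the unique method of largest step among the explicit $N$-stage methods which satisfy
\begin{equation}\label{eq:margin}
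\Phi(x_N)\le\Phi(x_0)-\frac{1-\rho^2}{2L}|\nabla\Phi(x_0)|^2\qquad\text{for all }\Phi\in\F\text{ and all }x_0 .
\end{equation}
\end{theorem}

A method with $T>T_N$ already fails on a $C^\infty$ loss in dimension at most $N$. To see this, restrict a counterexample to $x_0+\operatorname{span}(g_0,\dots,g_{N-1})$ and mollify it. In particular, for $N\ge2$ no implementation of the Chebyshev method with step $2N^2/L$ is energy stable on convex losses. Asymptotically, one half of that step survives.

\subsection{Link to HB and NAG}

The evaluation points of \eqref{eq:mom} satisfy
\[
x_{n+1}-x_n=\lambda(x_n-x_{n-1})-h\bigl((1+a)g_n-ag_{n-1}\bigr).
\]
Eliminating $r_n$ from \eqref{eq:best} gives, for $1\le n\le N-2$,
\[
x_{n+1}-x_n=\ls(x_n-x_{n-1})-\frac2L\Bigl(\bigl(1+\tfrac{\ls}2\bigr)g_n-\tfrac{\ls}2g_{n-1}\Bigr).
\]
So the optimal method is \eqref{eq:mom} with $h=2/L$, $\lambda=\ls$ and $a=\ls/2$, and these values depend on neither $n$ nor $N$. The common choice $\lambda=0.9$ corresponds to $m=L/9$. For $m=0$ the recursion is the large-$n$ limit of the optimized gradient method of \citet{KF}.

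\subsection{Intuition}

To a triple $(x_i,g_i,\Phi_i)$, standing for a point, a gradient and a value, we attach
\[
y_i=x_i-\frac{g_i}L,\qquad \Psi_i=\Phi_i-\frac{|g_i|^2}{2L},
\]
and for two triples we define
\begin{equation}\label{eq:Delta}
\begin{split}
\Delta_{ji}&=\Psi_i-\Psi_j+\ip{g_j}{y_j-y_i}+\frac\mu2|y_j-y_i|^2\\
&=\Phi_i-\Phi_j-\ip{g_j}{x_i-x_j}-\frac1{2L}|g_i-g_j|^2+\frac\mu2|y_j-y_i|^2 .
\end{split}
\end{equation}
The next lemma is a form of the known interpolation theorem \citep{THG,DS,RGP}. Appendix A gives a proof which allows infinite families.

\begin{lemma}\label{lem:int}
Given triples $(x_i,g_i,\Phi_i)_{i\in I}$, there is $\Phi\in\F$ with $\Phi(x_i)=\Phi_i$ and $\nabla\Phi(x_i)=g_i$ for all $i$ if and only if $\Delta_{ji}\ge0$ for all $i,j$. In that case $\Phi$ can be chosen with $\inf\Phi\ge\inf_i\Psi_i$.
\end{lemma}

The lemma says that $\Psi$, as a function of $y$, has curvature at least $-\mu$. Formally $\Psi\approx\Phi(y)+|\nabla\Phi(y)|^2/2L$, a modified potential of the kind found by \citet{KS}. The method \eqref{eq:best} never increases the Hamiltonian $\Psi_n+\frac L2|r_n|^2$. It converts all of the guaranteed decrease of $\Psi$ into kinetic energy, and its friction $1-\ls$ just pays for the negative curvature.

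The harder half of Theorem \ref{thm:opt} is that nothing does better. By duality, the stability of a method is certified by a non-negative combination of the inequalities $\Delta_{ji}\ge0$, whose weights form a unit flow from stage $N$ to stage $0$. For \eqref{eq:best} the flow is the path $N\to N-1\to\dots\to0$. In general it may skip stages, run backwards or circulate. We eliminate the stages one at a time, from the last to the first, as in the reduction of an electrical network \citep[Chapter 2]{LP}. Because the method is explicit, each elimination yields a scalar inequality involving only the flow and the row sums of $H$. An estimate in the spirit of Thomson's principle then shows that no flow improves on the path.

\subsection{Numerical Illustration}

Table \ref{tab:1} evaluates \eqref{eq:TN}. When $m\ll L$ the growth of $T_N$ is quadratic until $N$ is of order $L/m$, and linear afterwards.

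\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\toprule
 & $N=2$ & $N=5$ & $N=10$ & $N=100$\\
\midrule
Gradient descent, fixed step & 4 & 10 & 20 & 200\\
Optimum, $m=L$ & 4.9 & 16.0 & 35.9 & 395.9\\
Optimum, $m=L/9$ & 5.7 & 25.8 & 81.9 & 1818.6\\
Optimum, $m=0$ & 5.8 & 29.3 & 108.5 & 10083.0\\
Optimum, convex quadratics & 8 & 50 & 200 & 20000\\
\bottomrule
\end{tabular}
\caption{Longest energy stable step, in units of $1/L$, with $N$ gradient evaluations.}
\label{tab:1}
\end{table}

\section{The Barrier for Adaptive and Randomized Methods}\label{sec:bar}

By Theorem \ref{thm:opt}, $T_N/N\to\ts$. We now show that this limit does not depend on the linear form \eqref{eq:H}, but does depend on the method being deterministic.

\subsection{Main Results}

A \emph{gradient algorithm} is any rule which produces $x_{n+1}$ as a function of $x_0$ and the gradients $\nabla\Phi(x_0),\dots,\nabla\Phi(x_n)$. Coordinate-wise adaptive schemes, clipping and gradient-based restarts are all included. Run such an algorithm from $x_0$ on the linear loss $\ip g\cdot$, where $g\ne0$, and define its \emph{speed} as
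\[
\liminf_{n\to\infty}\frac{\ip{x_0-x_n}{g}}{n|g|^2}.
\]
The speed of \eqref{eq:mom} is its effective step. Both theorems below are proved in Appendix C.

\begin{theorem}\label{thm:bar}
Let $m>0$, and suppose that a gradient algorithm has speed greater than $\ts$ for some $x_0$ and $g$. Then there is $\Phi\in\F$, bounded below, on which its iterates from $x_0$ satisfy $\nabla\Phi(x_n)=g$ for all $n$ and $\liminf_n\Phi(x_n)/n>0$.
\end{theorem}

\begin{theorem}\label{thm:rand}
Let $\Phi\in\mathcal F_{L,L}$ be bounded below and let $hL\le\min\{\frac12,\sqrt{1-\lambda}\}$. In \eqref{eq:mom}, draw $a$ independently at each iteration, uniformly from $[0,\lambda]$. Then $\E\Phi(u_n)\le\Phi(u_0)$ for all $n$, and $\nabla\Phi(x_n)\to0$ almost surely.
\end{theorem}

For $\lambda\ge3/4$ the second theorem permits $\tau L=(1-\lambda)^{-1/2}$. This is unbounded, whereas the deterministic barrier on the same class is $\ts L=4$.

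\subsection{Intuition}

Suppose an algorithm sees slope $-1$ at two points of the line a distance $D$ apart. Between them the slope may rise at rate $L$ and then fall at rate $m$. The loss then changes by $D^2/\ts-D$, which is positive when $D>\ts$. A related construction is used by \citet{Toint} to make Adam diverge; here the constant is optimal, by Theorems \ref{thm:opt} and \ref{thm:reg}.

A gradient taken at a random point of the segment gives an unbiased estimate of the change in the loss, so the hill can no longer be hidden. We borrow this device from \citet{CMO}.

\section{Regions of Convergence}\label{sec:reg}

We return to \eqref{eq:mom} with fixed parameters, iterated indefinitely. We call it \emph{convergent on $\F$} if $\nabla\Phi(x_n)\to0$ for every $u_0$ and every $\Phi\in\F$ which is bounded below. Then also $u_n-u_{n-1}\to0$ and $\nabla\Phi(u_n)\to0$. Reducing $h$ amounts to multiplying $\Phi$ by a number in $(0,1)$. Hence, for given $\lambda$ and $a$, the convergent values of $h$ form an interval with left endpoint $0$.

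\subsection{Main Results}

\begin{theorem}\label{thm:reg}
Let $\lambda\in[0,1)$ and $a\ge\lambda/2$. Then \eqref{eq:mom} is convergent on $\F$ if and only if
\begin{equation}\label{eq:two}
hL<\frac{2(1+\lambda)}{1+2a}\qquad\text{and}\qquad\frac h{1-\lambda}<\frac2L+\frac2m .
\end{equation}
In that case there is $C=C(h,\lambda,a,m,L)$ with the following property. If $\nabla\Phi(x_n)$ is replaced in \eqref{eq:mom} by $\nabla\Phi(x_n)+\xi_n$, for arbitrary errors $\xi_n$, then for every $n$
\begin{equation}\label{eq:sum}
\sum_{j=0}^n|\nabla\Phi(x_j)|^2\le C\Bigl(\Phi(u_0)-\inf\Phi+\sum_{j=0}^n|\xi_j|^2\Bigr).
\end{equation}
\end{theorem}

The bound \eqref{eq:sum} holds path by path, and so applies to mini-batch gradients. For NAG on losses with $L$-Lipschitz gradient the exact condition is
\[
hL<\min\Bigl\{\frac{2(1+\lambda)}{1+2\lambda},\ 4(1-\lambda)\Bigr\}.
\]
For NAG with $h=1/L$ and general $m$ it is $\lambda<(1+\ls)/2$. On the other side of $a=\lambda/2$ the picture changes.

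\begin{theorem}\label{thm:hb}
(i) If $0\le a<\lambda/2$, there are $m$, $L$ and $h$ which satisfy \eqref{eq:two} but for which \eqref{eq:mom} is not convergent on $\F$.

(ii) Let $\tau_{\rm HB}(\lambda)$ be the supremum of the effective steps for which HB is convergent on $\F$. As $\lambda\to1$, $\tau_{\rm HB}(\lambda)$ tends to $8/(L+m)$ if $m\le L$, and to $\ts$ if $m\ge L$.
\end{theorem}

\subsection{Intuition}

Both theorems follow from the sign of one quadratic polynomial. Put
\[
\kappa=hL,\qquad\epsilon=1-\lambda,\qquad\delta=\lambda-a\kappa,\qquad\eta=\frac{m}{L+m},
\]
and let $Q(s)=Q_0+Q_1s+Q_2s^2$, where
\begin{equation}\label{eq:Q}
\begin{gathered}
Q_0=\kappa\Bigl(\epsilon-\frac{\eta\kappa}2\Bigr),\qquad Q_2=2\delta(1-\eta),\\
Q_1=2(1-\delta)-\kappa-\epsilon(1+\delta)+\eta\bigl(\kappa(1+\delta)-(1-\delta)^2\bigr).
\end{gathered}
\end{equation}
The number $Q(1-\cos\omega)$ measures the guaranteed dissipation of an oscillation of frequency $\omega$.

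\begin{proposition}\label{prop:Q}
Let $a\ge0$ and $\lambda\in[0,1)$.

(i) If \eqref{eq:lin} holds and $Q>0$ on $[0,2]$, then \eqref{eq:sum} holds, and so \eqref{eq:mom} is convergent on $\F$.

(ii) If \eqref{eq:mom} is convergent on $\F$, then \eqref{eq:two} holds and $Q(1-\cos(2\pi/J))>0$ for every integer $J\ge3$.
\end{proposition}

Part (i) is a frequency-domain criterion of the type introduced by \citet{JL}. Part (ii) uses orbits on regular $J$-gons, following the treatment of HB on strongly convex losses by \citet{GTD}. We arrange in addition that these orbits are reached from rest.

Frequency $0$ gives the barrier and frequency $\pi$ gives linear stability. When both are critical, $Q(s)=2\delta(1-\eta)s(s-2)$ and $\delta$ has the sign of $\lambda/2-a$. This is the source of the threshold. The proofs are in Appendix D.

\subsection{Numerical Illustration}

Table \ref{tab:2} takes $\lambda=0.9$. The last two rows come from Theorem \ref{thm:reg}. For HB, Proposition \ref{prop:Q} places the three nonlinear entries in $[7.39,7.43]$, $[6.75,6.77]$ and $[3.99,4]$. The upper bounds come from $J=10$, $J=11$ and the barrier respectively. HB is the most stable of the three methods on quadratics and the least stable on convex losses.

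\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & convex quadratics & $m=0$ & $m=L/9$ & $m=L$\\
\midrule
HB, $a=0$ & 38 & 7.4 & 6.8 & 4.0\\
$a=\lambda/2$ & 20 & 20 & 20 & 4\\
NAG, $a=\lambda$ & 13.6 & 13.6 & 13.6 & 4\\
\bottomrule
\end{tabular}
\caption{Supremum of the convergent effective steps at $\lambda=0.9$, in units of $1/L$. For gradient descent every entry would be $2$.}
\label{tab:2}
\end{table}

\section{Conclusion}\label{sec:con}

The view of momentum as a stabilized discretization of gradient flow holds in an exact form. The most stable explicit discretization is a fixed momentum method, and it gains the factor $1+L/m$ over gradient descent. We leave open the exact region of convergence for $a<\lambda/2$, and the analogues of \eqref{eq:TN} for higher order and for randomized methods.

\appendix

\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:int}]
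Put $\Lambda=L+m$, $w_i=g_i+mx_i$, $\tilde\Phi_i=\Phi_i+\frac m2|x_i|^2$ and $\Theta_i=\Psi_i+\frac\mu2|y_i|^2$. Direct calculation gives
\[
x_i-\frac{w_i}\Lambda=\ls y_i,\qquad \ls w_i=g_i+\mu y_i,\qquad \tilde\Phi_i-\frac{|w_i|^2}{2\Lambda}=\Theta_i ,
\]
and therefore
\[
\Delta_{ji}=\Theta_i-\Theta_j-\ip{g_j+\mu y_j}{y_i-y_j}
=\tilde\Phi_i-\tilde\Phi_j-\ip{w_j}{x_i-x_j}-\frac{|w_i-w_j|^2}{2\Lambda}.
\]
If the triples come from $\Phi\in\F$, then $\Phi+\frac m2|\cdot|^2$ is convex with $\Lambda$-Lipschitz gradient. The last expression is non-negative for every such function \citep[Theorem 2.1.5]{NesterovBook}.

Conversely, suppose that all $\Delta_{ji}\ge0$. Let $\Theta$ be the supremum of the affine functions whose value at each $y_i$ is at most $\Theta_i$. By the first expression for $\Delta_{ji}$, we have $\Theta(y_j)=\Theta_j$ and $g_j+\mu y_j\in\partial\Theta(y_j)$. Define
\[
\Phi(x)=\min_y\Bigl\{\Theta(y)-\frac\mu2|y|^2+\frac L2|x-y|^2\Bigr\}
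=\min_y\Bigl\{\Theta(y)+\frac\Lambda2|x-\ls y|^2\Bigr\}-\frac m2|x|^2 .
\]
The first formula shows that $\frac L2|\cdot|^2-\Phi$ is convex, and the second that $\Phi+\frac m2|\cdot|^2$ is convex. Hence $\Phi$ is $C^1$ and lies in $\F$. At $x=x_j$ the point $y_j$ satisfies the optimality condition of this convex minimization. So $\Psi_j+\frac L2|x-y_j|^2$ touches $\Phi$ from above at $x_j$, which gives $\Phi(x_j)=\Phi_j$ and $\nabla\Phi(x_j)=g_j$.

Finally suppose $c=\inf_i\Psi_i$ is finite. The tangent planes of $c+\frac\mu2|y|^2$ are among the affine functions defining $\Theta$. Thus $\Theta\ge c+\frac\mu2|\cdot|^2$ and $\Phi\ge c$.
\end{proof}

\section*{Appendix B}

The proof uses Lemmas \ref{lem:dual} and \ref{lem:flow}, which are stated and proved after it. Replacing $(\Phi,H,m)$ by $(\Phi/L,LH,m/L)$, we assume $L=1$ throughout this appendix. We write $\lambda=\ls\in(0,1]$ and $K=N-1$, so that $\mu=1-\lambda$ and $q^2=1+\lambda$. Define
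\[
R_0=\rho,\qquad R_n=q+\lambda R_{n-1},\qquad c_n=1+qR_{n-1},\qquad T_N^\rho=1+\sum_{n=1}^Kc_n+R_K .
\]
By induction $\mu R_n<q$. Hence $R_n$, $c_n$ and $T_N^\rho$ are positive and strictly increasing, and $\mu c_n<\mu+q^2=2$. The definitions also give
\begin{equation}\label{eq:id}
qc_n=R_n+R_{n-1},\qquad qR_n=1+\lambda c_n,\qquad R_n^2-R_{n-1}^2=2c_n-\mu c_n^2 .
\end{equation}
For $\rho=1$ we have $R_n=1+n\sqrt2$ if $m=0$, and $R_n=q/\mu-(q/\mu-1)\lambda^n$ if $m>0$. Summation shows that $T^1_N$ is the number $T_N$ in \eqref{eq:TN}.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
\emph{Step 1: the method \eqref{eq:best}.} On the loss $\Phi(x)=-x$ it has $r_n=R_n$, so its step is $T_N^\rho$. For any $\Phi\in\F$ and $1\le n\le K$ we have
\[
y_n-y_{n-1}=qr_{n-1}-g_n=\frac{r_{n-1}+r_n}q,\qquad
g_n+\frac\mu2(y_n-y_{n-1})=\frac q2(r_{n-1}-r_n).
\]
Thus $\Delta_{n,n-1}\ge0$ reads $\Psi_n+\frac12|r_n|^2\le\Psi_{n-1}+\frac12|r_{n-1}|^2$. The upper bound on the curvature gives $\Phi(x)\le\Psi_K+\frac12|x-y_K|^2$ for all $x$. Hence
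\[
\Phi(x_N)\le\Psi_K+\tfrac12|r_K|^2\le\Psi_0+\tfrac12|r_0|^2=\Phi(x_0)-\tfrac12(1-\rho^2)|g_0|^2 ,
\]
which is \eqref{eq:margin}.

\emph{Step 2: a certificate.} Now let $H$ be any method satisfying \eqref{eq:margin}, with step $T$. We prove by induction on $N$ that $T\le T_N^\rho$, with equality for at most one $H$. Pad the rows of $H$ with zeros, and let row $0$ be zero. If two of the rows $0,\dots,N$ coincide, so do the corresponding stages. Then either $T=0$ or the method can be written with fewer stages, and so $T<T_N^\rho$. We may therefore assume that the rows are distinct.

Consider scalar data with $x_0=0$ and arbitrary $g_0,\dots,g_N\in\R$, and put
\begin{equation}\label{eq:data}
x_n=-\sum_{k<n}H_{nk}g_k,\qquad y_n=x_n-g_n .
\end{equation}
The map $g\mapsto y$ is triangular and invertible, and we use $y$ as the independent variable. Then $x_n$ is a linear function of $y_0,\dots,y_{n-1}$, and $g_n=x_n-y_n$. Lemma \ref{lem:dual} provides weights $\nu_{ji}\ge0$, $j\ne i$, such that with $(Ay)_j=\sum_i\nu_{ji}(y_j-y_i)$ we have, for all $y\in\R^{N+1}$,
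\begin{equation}\label{eq:cert}
\sum_j(Ay)_j=y_N-y_0,\qquad
\rho^2g_0^2-2\ip g{Ay}-\mu\sum_{j,i}\nu_{ji}(y_j-y_i)^2\ge g_N^2 .
\end{equation}

\emph{Step 3: elimination.} For $n=N,\dots,0$ we construct weights $\nu^n_{ji}\ge0$ on $\{0,\dots,n\}$, with associated operator $A^n$, and a probability vector $\pi^n$ on the same set, such that
\begin{equation}\label{eq:div}
\sum_{j\le n}(A^ny)_j=\pi^n(y)-y_0,\qquad\text{where }\pi^n(y)=\sum_{j\le n}\pi^n_jy_j .
\end{equation}
Objects with superscript $n$ act on the coordinates $y_0,\dots,y_n$ only. Start from $\nu^N=\nu$ and $\pi^N(y)=y_N$. Given level $n\ge1$, put $D_n=\sum_{i<n}\nu^n_{ni}$ and $p_n=\pi^n_n$. Taking the coordinate vector $y=e_n$ in \eqref{eq:div} gives
\begin{equation}\label{eq:Dp}
D_n=p_n+\sum_{j<n}\nu^n_{jn}\ge p_n\ge p_n^2 .
\end{equation}
Choose a probability vector $(P_{ni})_{i<n}$ with $\nu^n_{ni}=D_nP_{ni}$. For distinct $i,j<n$ set
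\[
\nu^{n-1}_{ji}=\nu^n_{ji}+\nu^n_{jn}P_{ni},\qquad \pi^{n-1}_i=\pi^n_i+p_nP_{ni},\qquad \bar y_n=\sum_{i<n}P_{ni}y_i .
\]
Then
\begin{equation}\label{eq:ext}
y_n=\bar y_n\quad\Longrightarrow\quad (A^ny)_n=0,\quad (A^ny)_j=(A^{n-1}y)_j\ \ (j<n),\quad \pi^n(y)=\pi^{n-1}(y).
\end{equation}
In particular \eqref{eq:div} passes to level $n-1$. Define the quadratic forms
\[
E^n(y)=2\ip y{A^ny}-\pi^n(y)^2+y_0^2,\qquad S^n(y)=\rho^2g_0^2-2\ip g{A^ny}-\mu E^n(y).
\]
Applying \eqref{eq:div} to the vector $y^2=(y_j^2)_j$ gives
\begin{equation}\label{eq:En}
E^n(y)=\sum_{j,i}\nu^n_{ji}(y_j-y_i)^2+\pi^n(y^2)-\pi^n(y)^2\ge\sum_{j,i}\nu^n_{ji}(y_j-y_i)^2 ,
\end{equation}
with equality for $n=N$. So \eqref{eq:cert} says that $S^N\ge g_N^2$. Since $g_0,\dots,g_{n-1}$ do not depend on $y_n$, \eqref{eq:ext} shows that
\begin{equation}\label{eq:Sext}
S^n(y)=S^{n-1}(y)\qquad\text{whenever }y_n=\bar y_n .
\end{equation}
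Hence every $S^n$ is positive semidefinite.

\emph{Step 4: scalar inequalities.} Let $t$ be the vector $y$ which corresponds to $g\equiv-1$. For these data $t_0=1$ and $x_N=T$. Put
\[
X_n=S^n(t),\qquad b_n=\pi^n(t)-\pi^{n-1}(t)=p_n(t_n-\bar t_n).
\]
By \eqref{eq:div} and Lemma \ref{lem:flow},
\begin{equation}\label{eq:s1}
X_n=\rho^2+2\sum_{k=1}^nb_k-\mu E^n(t)\le\rho^2+\sum_{k=1}^n\bigl(2b_k-2\mu c_kb_k+\mu c_k^2\bigr).
\end{equation}
Next, for $n\ge1$, the function $s\mapsto S^n(t_0,\dots,t_{n-1},s)$ is a non-negative quadratic polynomial. It equals $X_n$ at $s=t_n$ and $X_{n-1}$ at $s=\bar t_n$. Since $g_n=x_n-s$, its coefficient of $s^2$ is
\[
\alpha_n=2D_n-\mu(2D_n-p_n^2)=q^2p_n^2+2\lambda(D_n-p_n^2)\ge q^2p_n^2 .
\]
The polynomial is at least $\alpha_n(s-s_0)^2$ for some $s_0$. Therefore
\begin{equation}\label{eq:s2}
qb_n\le\sqrt{\alpha_n}\,|t_n-\bar t_n|\le\sqrt{X_n}+\sqrt{X_{n-1}} .
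\end{equation}
Finally take $y_N=\bar y_N=\pi^K(y)$ in the inequality $S^N\ge g_N^2$. This gives
\begin{equation}\label{eq:s3}
\bigl(x_N-\pi^K(y)\bigr)^2\le S^K(y),\qquad\text{and at $y=t$,}\qquad T\le1+\sum_{n=1}^Kb_n+\sqrt{X_K}.
\end{equation}

\emph{Step 5: the bound.} Put $\beta_n=b_n-c_n$ and $\zeta_n=R_n^{-1}\sum_{k=1}^n(1-\mu c_k)\beta_k$, so that $\zeta_0=0$. By \eqref{eq:id} and \eqref{eq:s1} we have $X_n\le R_n^2+2R_n\zeta_n$, and so
\[
\sqrt{X_n}\le\frac{X_n+R_n^2}{2R_n}\le R_n+\zeta_n .
\]
Now \eqref{eq:s2} and \eqref{eq:s3} give
\begin{equation}\label{eq:lp}
\sigma_n:=\zeta_n+\zeta_{n-1}-q\beta_n\ge0,\qquad T-T_N^\rho\le\sum_{n=1}^K\beta_n+\zeta_K .
\end{equation}
Multiply the identity $R_n\zeta_n-R_{n-1}\zeta_{n-1}=(1-\mu c_n)\beta_n$ by $q$. Substitute $qR_n=1+\lambda c_n$, $qR_{n-1}=c_n-1$ and $q\beta_n=\zeta_n+\zeta_{n-1}-\sigma_n$. The result is
\begin{equation}\label{eq:rec}
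\zeta_n=\lambda\zeta_{n-1}+\frac{\mu c_n-1}{c_n}\sigma_n,\qquad\text{and hence}\qquad
\beta_n=q\zeta_{n-1}-\frac{R_n}{c_n}\sigma_n .
\end{equation}
Let $V_K=1$ and $V_{n-1}=q+\lambda V_n$. As for $R_n$, we have $\mu V_n<q$. By \eqref{eq:rec},
\[
\beta_n+V_n\zeta_n-V_{n-1}\zeta_{n-1}=-\frac{\gamma_n}{c_n}\sigma_n,\qquad \gamma_n=R_n-V_n(\mu c_n-1).
\]
Each $\gamma_n$ is positive. This is clear if $\mu c_n\le1$, and otherwise
\[
\mu q\gamma_n>\mu(1+\lambda c_n)-q^2(\mu c_n-1)=2-\mu c_n>0 .
\]
Summing over $n$ and using \eqref{eq:lp} we obtain
\[
T-T_N^\rho\le-\sum_{n=1}^K\frac{\gamma_n}{c_n}\sigma_n\le0 .
\]

\emph{Step 6: uniqueness.} Suppose $T=T_N^\rho$, and let $1\le n\le K$. Then $\sigma_n=0$, and \eqref{eq:rec} gives $\zeta_n=\beta_n=0$. Thus $qb_n=R_n+R_{n-1}$ and $\sqrt{X_n}\le R_n$, so both inequalities in \eqref{eq:s2} are equalities. It follows that $X_n=R_n^2$ and $D_n=p_n^2>0$. By \eqref{eq:Dp}, $D_n=p_n=1$ and $\nu^n_{jn}=0$ for all $j<n$. Consequently $\pi^n(y)=y_n$, $\bar y_n=y_{n-1}$, $t_n-t_{n-1}=c_n$, and for all $y$
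\begin{equation}\label{eq:diff}
S^n(y)-S^{n-1}(y)=-2g_n(y_n-y_{n-1})-\mu(y_n-y_{n-1})^2 .
\end{equation}

For $0\le n\le K$ define $t^{(n)}\in\R^{K+1}$ by $t^{(n)}_j=t_{\min(j,n)}$. These vectors form a basis which does not depend on $H$. In the seminorm $\|\cdot\|=\sqrt{S^K}$, \eqref{eq:Sext} gives
\[
\|t^{(n)}\|=R_n,\qquad\|t^{(n)}-t^{(n-1)}\|=\sqrt{\alpha_n}\,c_n=R_n+R_{n-1}.
\]
Equality in the triangle inequality forces $\|t^{(n)}/R_n+t^{(n-1)}/R_{n-1}\|=0$. Hence $S^K=\ell^2$, where $\ell$ is the linear form with $\ell(t^{(n)})=(-1)^nR_n$.

This determines $S^0,\dots,S^K$ by \eqref{eq:Sext}, and then the linear forms $g_1,\dots,g_K$ by \eqref{eq:diff}. As $g_0=-y_0$, it determines rows $1,\dots,K$ of $H$. By \eqref{eq:s3} the linear form $x_N-y_K$ is a multiple of $\ell$, and the multiple is fixed by its value $T-t_K=R_K$ at $t$. So row $N$ is determined too. By Step 1, $H$ is the method \eqref{eq:best}.
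\end{proof}

\begin{lemma}\label{lem:dual}
If $H$ satisfies \eqref{eq:margin} and its rows $0,\dots,N$ are distinct, there are $\nu_{ji}\ge0$ for which \eqref{eq:cert} holds.
\end{lemma}

\begin{lemma}\label{lem:flow}
In the notation of Steps 3 and 4, for any numbers $0\le c_1\le\dots\le c_n$,
\[
E^n(t)\ge\sum_{k=1}^n(2c_kb_k-c_k^2).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Take arbitrary vectors $g_0,\dots,g_N$, in any dimension, and arbitrary numbers $\Psi_0,\dots,\Psi_N$. Define $x_n$ and $y_n$ by \eqref{eq:data}, and let
\[
\Gamma=\Phi_N-\Phi_0+\tfrac12(1-\rho^2)|g_0|^2=\Psi_N-\Psi_0+\tfrac12|g_N|^2-\tfrac12\rho^2|g_0|^2 .
\]
The vectors $((\Delta_{ji})_{j\ne i},\Gamma)$ obtained in this way form a cone. It is convex, because these quantities add under orthogonal direct sums of data. By Lemma \ref{lem:int} and \eqref{eq:margin} it does not meet the open positive orthant. Hence there are $\nu_{ji}\ge0$ and $\nu_*\ge0$, not all zero, with
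\begin{equation}\label{eq:sep}
\sum_{j\ne i}\nu_{ji}\Delta_{ji}+\nu_*\Gamma\le0\qquad\text{for all data}.
\end{equation}

To show that $\nu_*>0$ it is enough to find data with every $\Delta_{ji}>0$. Run the method from $x_0=0$ on $\frac14|x|^2$ in $\R^N$, modifying the loss as we go. Suppose that $n<N$, that $x_0,\dots,x_n$ are distinct, and that $g_0,\dots,g_{n-1}$ are linearly independent. Add a smooth function, supported near $x_n$ and arbitrarily small in $C^2$, so that $g_0,\dots,g_n$ are linearly independent. The earlier data are unchanged. Since the rows of $H$ are distinct, $x_{n+1}$ differs from $x_0,\dots,x_n$. We end with distinct points $x_0,\dots,x_N$ and a loss satisfying $\frac14I\preceq D^2\Phi\preceq\frac34I$. Apply Lemma \ref{lem:int} for the class $\mathcal F_{0,3/4}$ and use the second line of \eqref{eq:Delta}. This gives $\Delta_{ji}\ge(\frac23-\frac12)|g_i-g_j|^2>0$.

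We may thus take $\nu_*=1$. The numbers $\Psi_i$ are free, so their coefficients in \eqref{eq:sep} vanish. This is the identity in \eqref{eq:cert}. What remains of \eqref{eq:sep}, for scalar data, is the inequality in \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Fix $1\le k\le n$. Let $f_j=0$ for $j<k$, and for $l=k,\dots,n$ choose $f_l\in[0,1]$ with
\[
D_lf_l=p_l+\sum_{j<l}f_j\nu^l_{jl}.
\]
This is possible by \eqref{eq:Dp}. We claim that for $k-1\le l\le n$ and all $y$,
\[
\sum_{j\le l}f_j(A^ly)_j=\pi^l(y)-\pi^{k-1}(y).
\]
For $l=k-1$ both sides vanish. Assume the claim at level $l-1$. At level $l$ it holds when $y_l=\bar y_l$, by \eqref{eq:ext}, and when $y=e_l$, by the choice of $f_l$. By linearity it holds for all $y$.

The case $l=n$ says that $f_j\nu^n_{ji}$, viewed as a flow along the edges $j\to i$, has net outflow $\pi^n-\pi^{k-1}$. Subtract flows around directed cycles until none remains, and call the result $\theta^k$. An acyclic flow is a non-negative combination of simple paths. The weights of these paths sum to the total positive part of the net outflow, which here is at most $1$. Therefore
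\[
0\le\theta^k_{ji}\le\nu^n_{ji},\qquad\theta^k_{ji}=0\ \ (j<k),\qquad\sum_i\theta^k_{ji}\le1,\qquad\sum_{j,i}\theta^k_{ji}(t_j-t_i)=\sum_{l=k}^nb_l .
\]
Put $c_0=0$ and $\theta=\sum_{k=1}^n(c_k-c_{k-1})\theta^k$. As $c_k$ is non-decreasing, $0\le\theta_{ji}\le c_j\nu^n_{ji}$ and $\sum_i\theta_{ji}\le c_j$. Summing over the edges with $\nu^n_{ji}>0$ and using \eqref{eq:En},
\[
2\sum_{k=1}^nc_kb_k=2\sum_{j,i}\theta_{ji}(t_j-t_i)\le\sum_{j,i}\nu^n_{ji}(t_j-t_i)^2+\sum_{j,i}\frac{\theta_{ji}^2}{\nu^n_{ji}}\le E^n(t)+\sum_{j=1}^nc_j^2 .\qedhere
\]
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem \ref{thm:bar}]
Let $x_n$ be the iterates on the linear loss, and put $s_n=\ip{x_0-x_n}g/|g|^2$. There is $\tau'>\ts$ with $s_n\ge\tau'n$ for all large $n$. List the distinct values of $s_n$ as $\sigma_0<\sigma_1<\cdots$. The number of indices $n$ with $s_n\le\sigma_i$ is at most $\sigma_i/\tau'+\mathcal O(1)$, so $\liminf_i\sigma_i/i\ge\tau'$.

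Define $\phi\in C^1(\R)$ by $\phi(\sigma_0)=0$, by $\phi'=-1$ on $(-\infty,\sigma_0]$, and by
\begin{equation}\label{eq:hill}
\phi'(s)=-1+\min\{L(s-\sigma_i),\,m(\sigma_{i+1}-s)\},\qquad\sigma_i\le s\le\sigma_{i+1}.
\end{equation}
Then $\phi\in\F$ and $\phi'(\sigma_i)=-1$. Over a gap of length $D$ the minimum in \eqref{eq:hill} traces a triangle of height $\mu D$, so $\phi$ changes by $D^2/\ts-D$. Inside the gap $\phi$ is at least the smaller of its two end values minus $1/2L$. By the Cauchy--Schwarz inequality,
\[
\phi(\sigma_i)\ge(\sigma_i-\sigma_0)\Bigl(\frac{\sigma_i-\sigma_0}{i\,\ts}-1\Bigr).
\]
Hence $\phi$ is bounded below and $\liminf_i\phi(\sigma_i)/\sigma_i>0$.

The loss $\Phi(x)=|g|^2\phi\bigl(\ip{x_0-x}g/|g|^2\bigr)$ lies in $\F$ and has gradient $g$ at every $x_n$. By induction the algorithm produces the same iterates on $\Phi$ as on the linear loss. Since $\Phi(x_n)=|g|^2\phi(s_n)$, the result follows.
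\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
Write $v_n=u_n-u_{n-1}$, $g=\nabla\Phi(x_n)$ and $g'=\nabla\Phi(u_n+\lambda v_n)$. Let $\E_n$ denote the expectation over the look-ahead at iteration $n$, given the past. Then
\begin{align*}
\Phi(u_n+\lambda v_n)-\Phi(u_n)&=\lambda\E_n\ip g{v_n},\\
\Phi(u_{n+1})-\Phi(u_n+\lambda v_n)&\le-h\ip{g'}g+\tfrac12Lh^2|g|^2,\\
\tfrac1{2h}|v_{n+1}|^2&=\tfrac{\lambda^2}{2h}|v_n|^2-\lambda\ip g{v_n}+\tfrac h2|g|^2 .
\end{align*}
Let $\mathcal E_n=\Phi(u_n)+|v_n|^2/2h$. Adding the three relations and using $hL\le\frac12$,
\begin{align*}
\E_n\mathcal E_{n+1}-\mathcal E_n&\le-\frac{1-\lambda^2}{2h}|v_n|^2+h\,\E_n\Bigl(\ip{g-g'}g-\frac14|g|^2\Bigr)\\
&\le-\frac{1-\lambda}{2h}|v_n|^2+h\,\E_n|g-g'|^2 .
\end{align*}
Now $\E_n|g-g'|^2\le L^2|v_n|^2/3$ and $h^2L^2\le1-\lambda$. So the right side is at most $-(1-\lambda)|v_n|^2/6h$. Hence $\E\Phi(u_n)\le\mathcal E_0=\Phi(u_0)$ and $\sum_n\E|v_n|^2<\infty$. It follows that $h\nabla\Phi(x_n)=\lambda v_n-v_{n+1}\to0$ almost surely.
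\end{proof}

\section*{Appendix D}

Let $v_n=u_n-u_{n-1}$, and define
\[
w_n=v_{n+1}+(\kappa-1-\delta)v_n+\delta v_{n-1},\qquad B_n=\ip{v_{n+1}-\lambda v_n}{w_n}-\frac\eta2|w_n|^2 .
\]
Along \eqref{eq:mom} we have $hg_n=\lambda v_n-v_{n+1}$ and, for $n\ge1$, $\kappa(y_n-y_{n-1})=w_n$. Since $\eta=\mu/L$,
\begin{equation}\label{eq:B}
\Delta_{n,n-1}=\Psi_{n-1}-\Psi_n-\frac{B_n}{h^2L}.
\end{equation}
Let $z=e^{\mathrm i\omega}$ and $s=1-\cos\omega$. If $v_n=z^n$ then $w_n=Wz^n$, where
\[
W=\kappa-(1+\delta)s+\mathrm i(1-\delta)\sin\omega .
\]
Expanding with $\sin^2\omega=2s-s^2$ and comparing with \eqref{eq:Q} gives
\begin{equation}\label{eq:sym}
Q(s)=\operatorname{Re}\bigl((\bar z-\lambda)W\bigr)-\frac\eta2|W|^2 .
\end{equation}
The polynomial $\chi(z)=z^2+(\kappa-1-\delta)z+\delta$ satisfies $\chi(1)=\kappa>0$, $\chi(0)=\delta<1$ and $\chi(-1)=2(1+\lambda)-\kappa(1+2a)$. So both of its roots lie in the open unit disk if \eqref{eq:lin} holds. Otherwise it has a real root $z_1\le-1$.

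\begin{proof}[Proof of Theorem \ref{thm:reg}]
By Proposition \ref{prop:Q} it suffices to show that \eqref{eq:two} implies $Q>0$ on $[0,2]$. Fix $\lambda$ and $\eta$, and regard $\kappa$ and $b=a\kappa$ as independent parameters. Then $W$ is affine in $(\kappa,b)$, so by \eqref{eq:sym} each value $Q(s)$ is concave in $(\kappa,b)$. Let $\kappa_*=\min\{2,2\epsilon/\eta\}$, and consider the polygon
\[
\mathcal P=\bigl\{(\kappa,b):\ 0\le\kappa\le\kappa_*,\ \ \lambda\kappa/2\le b\le1+\lambda-\kappa/2\bigr\}.
\]
We check that $Q\ge0$ on $[0,2]$ at each vertex.

At the origin $Q(s)=(1-\eta)s(\epsilon^2+2\lambda s)$, which is positive for $s>0$.

At the two vertices on the line $b=1+\lambda-\kappa/2$ we have $\delta=\kappa/2-1\le0$, so $Q$ is concave in $s$. There $Q(0)\ge0$, and $Q(2)=0$ because $W=0$ at $\omega=\pi$.

There is a fourth vertex only if $\kappa_*<2$. It has $\eta\kappa=2\epsilon$ and $\delta=\lambda\vartheta$, where $\vartheta=1-\kappa/2\in(0,1)$. Then $Q_0=0$, $Q_2\ge0$ and
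\[
Q_1=\epsilon\vartheta(1+3\lambda-\epsilon\eta\vartheta)\ge0 .
\]

By concavity, $Q\ge0$ on $[0,2]$ throughout $\mathcal P$. Parameters with $a\ge\lambda/2$ which satisfy \eqref{eq:two} lie strictly between the origin and another point of $\mathcal P$. Concavity then gives $Q(s)>0$ for $0<s\le2$. The inequality $Q(0)>0$ is the second condition in \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hb}]
(i) Take $\kappa=2(1+\lambda)/(1+2a)$, which exceeds $2$, and choose $m/L$ so that $\eta=2\epsilon/\kappa\in(0,1)$. Both conditions in \eqref{eq:two} are then equalities, $Q(0)=Q(2)=0$ and $\delta=\kappa/2-1>0$. Hence $Q(3/2)<0$. After a small reduction of $h$, \eqref{eq:two} holds and $Q(3/2)$ is still negative. Apply Proposition \ref{prop:Q}(ii) with $J=3$.

(ii) Let $a=0$, fix $\theta=\tau L$, and put $\kappa=\epsilon\theta$. Then
\[
\epsilon^{-2}Q(\epsilon r)=\theta\Bigl(1-\frac{\eta\theta}2\Bigr)+\Bigl((1-\eta)\epsilon-\theta\bigl(1-\eta(1+\lambda)\bigr)\Bigr)r+2\lambda(1-\eta)r^2 .
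\]
As $\lambda\to1$ the coefficients converge to those of
\[
\theta(1-\eta\theta/2)-(1-2\eta)\theta r+2(1-\eta)r^2 .
\]
Let $\theta_*=8(1-\eta)$ if $\eta\le\frac12$, and $\theta_*=2/\eta$ if $\eta\ge\frac12$. If $\theta<\theta_*$ the limit polynomial is positive on $[0,\infty)$, and Proposition \ref{prop:Q}(i) applies for $\lambda$ near $1$. If $\theta>\theta_*$ it is negative on an open subinterval of $(0,\infty)$. The points $r=(1-\cos(2\pi/J))/\epsilon$, $J\ge3$, become dense in $(0,\infty)$ as $\epsilon\to0$. So Proposition \ref{prop:Q}(ii) excludes convergence for $\lambda$ near $1$. Thus $\tau_{\rm HB}(\lambda)\to\theta_*/L$, which is the stated limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
(i) Let $c=\min_{[0,2]}Q>0$ and fix $n\ge0$. Extend $v_0=0,v_1,\dots,v_{n+1}$ to a sequence indexed by $\mathbb Z$, by zero on the left and by the rule $w_j=0$, $j>n$, on the right. By \eqref{eq:lin} the extension decays geometrically. Also $B_j=0$ unless $0\le j\le n$, and $B_0\le|v_1|^2$. Parseval's identity and \eqref{eq:sym} give
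\begin{equation}\label{eq:par}
c\sum_{j=1}^{n+1}|v_j|^2\le\sum_{j\in\mathbb Z}B_j\le|v_1|^2+\sum_{j=1}^nB_j .
\end{equation}

In the presence of errors, with $g_j$ still denoting the exact gradient, we have
\[
hg_j=\lambda v_j-v_{j+1}-h\xi_j,\qquad\kappa(y_j-y_{j-1})=w_j+h(\xi_j-\xi_{j-1}).
\]
So $\Delta_{j,j-1}\ge0$ and Young's inequality give, for $1\le j\le n$,
\[
B_j\le h^2L(\Psi_{j-1}-\Psi_j)+\frac c6\bigl(|v_{j+1}|^2+|v_j|^2+|v_{j-1}|^2\bigr)+C\bigl(|\xi_j|^2+|\xi_{j-1}|^2\bigr).
\]
Insert this in \eqref{eq:par} and absorb the terms in $v$. We have $\Psi_j\ge\Phi(y_j)\ge\inf\Phi$ for every $j$. In particular $|g_0|^2\le2L(\Phi(u_0)-\inf\Phi)$, which controls $v_1=-h(g_0+\xi_0)$. Hence $\sum_{j\le n+1}|v_j|^2$ is bounded by the right side of \eqref{eq:sum}. The formula for $hg_j$ now gives \eqref{eq:sum}.

(ii) Suppose first that \eqref{eq:lin} fails, and take $\Phi(x)=\frac L2x^2$ and $u_0=1$. Then $u_n$ satisfies the recurrence with characteristic polynomial $\chi$. If its roots are $z_1\le-1$ and $z_2\ne1$, then $u_n-z_2u_{n-1}=z_1^n(1-z_2)$ does not tend to zero. So the scheme is not convergent.

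Suppose next that $\tau\ge\ts$. On the loss $-x$ the gaps $x_{n+1}-x_n$ are positive and converge geometrically to $\tau$. Build $\phi$ from the points $\sigma_n=x_n$ as in \eqref{eq:hill}. Its increments $D^2/\ts-D$ over the gaps have summable negative parts, so $\phi$ is bounded below. On $\phi$ the scheme has the same iterates, and $\phi'(x_n)=-1$ for all $n$.

Suppose finally that \eqref{eq:lin} holds and that $Q(s)\le0$ for $\omega=2\pi/J$, $J\ge3$. Identify $\R^2$ with $\mathbb C$. Put $u_{-1}=1$ and $u_n=z^n$ for $n\ge0$. Define $x_n$ and $g_n$ by \eqref{eq:mom}, and set $\Psi_n=0$. For $n\ge1$ we have $x_n=Xz^n$ and $g_n=Gz^n$, where
\[
X=1+as+\mathrm ia\sin\omega,\qquad h\bar G=(1+\lambda)s+\mathrm i\epsilon\sin\omega\ne0 .
\]
The points $y_n=(X-G/L)z^n$, $n\ge1$, run in order through the vertices of a regular $J$-gon centered at $0$. As they have equal length,
\[
\Delta_{ji}=\ip{g_j+\mu y_j}{y_j-y_i}\qquad(i,j\ge1),
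\]
and this depends only on $j-i$ modulo $J$. By \eqref{eq:B} and \eqref{eq:sym}, for $j\ge2$,
\[
\Delta_{j,j-1}=-\frac{|1-z|^2Q(s)}{h^2L}\ge0,\qquad
\Delta_{j,j+1}-\Delta_{j,j-1}=2\sin\omega\,\operatorname{Im}(\bar GX)\ge0 .
\]
If a linear function is at least as large at a vertex of a convex polygon as at both neighbors, it is maximal there. Hence $\Delta_{ji}\ge0$ for all $i,j\ge1$.

The numbers $\Delta_{0n}$ and $\Delta_{n0}$ may be negative, but they take finitely many values. We repair them with a third coordinate. Run \eqref{eq:mom} on the scalar loss $\frac\varrho2x^2$, with $0<\varrho<L$, from the point $M>0$, and call the evaluation points $x_n'$. By \eqref{eq:lin}, $x'_n\to0$. For each $n\ge1$, $x_n'/M$ is a non-constant polynomial in $\varrho$. So we can choose $\varrho$, independently of $M$, with $\inf_{n\ge1}|x_n'-M|/M>0$. By \eqref{eq:Delta} these scalar data satisfy
\[
\Delta'_{ji}\ge\frac\varrho2\Bigl(1-\frac\varrho L\Bigr)|x_i'-x_j'|^2,\qquad\Psi_n'\ge0 .
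\]
Form the direct sum of the two sets of data in $\R^3$. The quantities $\Delta_{ji}$ and $\Psi_n$ add, so for large $M$ they are all non-negative. Lemma \ref{lem:int} gives a non-negative $\Phi\in\F$ on which \eqref{eq:mom} reproduces these data. Then $|\nabla\Phi(x_n)|\ge|G|>0$ for all $n\ge1$, and the scheme is not convergent.
\end{proof}

\end{document}
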